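\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem*{fact}{Contraction Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{construction}{Construction}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\opt}{opt}

\title{Existence and Algorithms for Congested Assignments\\
that Are Competitive up to One Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competitive assignments of agents to congested posts need not exist.
We show that competitiveness is always attainable up to the removal of one agent per post.
This holds for all continuous preferences and all congestion measures that are shared by the agents and monotone in the set of occupants, weighted congestion included.
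Without monotonicity, it holds up to removing or adding one agent.
For monotone measures and separable preferences, we compute such an assignment in polynomial time, using the recent algorithm for $\ell_\infty$-contractions as a subroutine.
Finding an EF1 and Pareto optimal allocation of additive goods is a special case.
If agents may also like congestion, then the search problem is PPAD-hard.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the congested assignment problem, every agent must be placed at one post, and she cares both about the post and about how congested it is.
\citet{BM} treat congestion as a price and call an assignment \emph{competitive} if, at these prices, everybody occupies one of her best posts.
\citet{CGW} decide in polynomial time whether such an assignment exists when congestion is a head count.
But the answer may be no even for two agents and two posts, and then we need to know how close to competitiveness we can get.

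For head counts, one agent of slack is enough: a Nash stable assignment always exists \citep{Mil96}.
Once the agents have weights, Nash stable assignments may fail to exist as well \citep{Mil96}.
The remedy of \citet{BM}, which is to randomize, also weakens: they point out that the deterministic assignments in their lottery no longer approximate the competitive congestion.
In many applications, congestion is not even a sum of weights.
A job may take different times on different servers, jobs may share setup work, and people in an office may disturb each other in pairs.

In this paper, we show that one agent of slack is enough in all of these settings.
We let the congestion of a post be a function of the set of its occupants.
The function may differ from post to post, but all agents use the same one.
An assignment is \emph{competitive up to one agent} (CP1) if everybody occupies a best post at some common prices, where each price lies between the congestion of the post and its congestion after one occupant is removed.
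Our results are the following.
\begin{itemize}
\item \emph{Existence.}
A CP1 assignment exists for all monotone congestion measures and all continuous preferences, whether or not the agents dislike congestion (Theorem~\ref{thm:exist}).
No smaller fraction of an agent would do (Example~\ref{ex:tight}).
This extends Milchtaich's theorem to weighted agents (Corollary~\ref{cor:weighted}).
For measures that are not monotone, such as the average ability in a class, it suffices to remove or add one agent (Theorem~\ref{thm:nonmonotone}).
\item \emph{Algorithms.}
If the measures are monotone and the preferences are additively or multiplicatively separable, then a CP1 assignment can be computed exactly in polynomial time (Theorems~\ref{thm:additive} and~\ref{thm:mult}).
The measures need only be given by value oracles.
For arbitrary congestion-averse preferences, we reach a weaker form of CP1 in pseudo-polynomial time, which gives an approximation scheme for weighted agents (Theorem~\ref{thm:averse}).
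\item \emph{Hardness.}
The separable case is at least as hard as mean-payoff games, and the problem is PPAD-hard for affine costs with slopes of both signs (Theorem~\ref{thm:hard}).
\end{itemize}

The main idea is to compute two prices for each post: the highest price at which it attracts enough congestion, and the highest price at which it would still do so after losing any one agent.
We ask each post to charge the \emph{midpoint} of the two.
At a fixed point of this rule, every post can tolerate both winning one tied agent and losing another, and this lets us break all ties consistently.
For separable preferences the rule is nonexpansive in the maximum norm.
We then find an approximate fixed point with the polynomial-time algorithm for $\ell_\infty$-contractions due to OpenAI, as presented by \citet{Fearnley}.
Only Theorems~\ref{thm:additive} and~\ref{thm:mult} and Corollary~\ref{cor:EF1} depend on that algorithm.

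We do not know whether an exact CP1 assignment can be found in polynomial time for all congestion-averse preferences.
We also do not claim that CP1 assignments are exactly Pareto optimal for the agents; Corollary~\ref{cor:weighted} gives efficiency up to one agent in the weighted model.

\paragraph{Related work}
For head counts, \citet{PTZ} study an equilibrium in which prices and congestions agree up to rounding.
Separable preferences in weighted congestion games are studied by \citet{Mil09}.
If goods play the role of agents and their recipients the role of posts, then CP1 yields allocations that are envy-free up to one good (EF1) and Pareto optimal.
For additive valuations, these exist by \citet{CKMPSW}, and \citet{BKV} and \citet{GM} compute them in pseudo-polynomial time.
These are the best general bounds that we are aware of, and Corollary~\ref{cor:EF1} makes them polynomial.

Several of our tools have precedents.
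Rounding along a graph with at most one cycle per component goes back to \citet{LST}, and \citet{BK} round market equilibria along forests.
\citet{Mahara} combines a fixed-point argument with a perturbation that makes ties acyclic in order to divide additive chores.
The two prices of a post are integrals in the sense of \citet{Sugeno}, and taking midpoints resembles the balanced outcomes of \citet{Rochford} and \citet{KT}.
The procedure behind Theorem~\ref{thm:averse} is a form of deferred acceptance, close to that of \citet{DGI} for unsplittable stable marriage.

\paragraph{Paper outline}
Section~\ref{sec:prelim} defines the model.
Section~\ref{sec:exist} proves existence, Section~\ref{sec:alg} contains the algorithms, and Section~\ref{sec:hard} the hardness results.

\section{Preliminaries}\label{sec:prelim}

We write $[z]$ for $\{1,\dots,z\}$, and $S+v$ and $S-v$ for $S\cup\{v\}$ and $S\setminus\{v\}$.
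An instance has a set $A$ of $m\ge2$ \emph{posts} and a set $V$ of $n\ge1$ \emph{agents}.
Each post $a$ has a \emph{congestion measure} $g_a\colon 2^V\to\R$.
Each agent $v$ has a continuous \emph{cost function} $c_{v,a}\colon\R\to\R$ for each post $a$, and she weakly prefers $a$ with congestion $x$ to $b$ with congestion $y$ if $c_{v,a}(x)\le c_{v,b}(y)$.
An \emph{assignment} is a partition $\Pi=(S_a)_{a\in A}$ of $V$ into possibly empty sets.

A measure is \emph{monotone} if $S\subseteq S'$ implies $g_a(S)\le g_a(S')$.
In this case we define
\[
 g_a^-(S)=\min_{j\in S}g_a(S-j)\quad\text{for }S\ne\emptyset,
 \qquad g_a^-(\emptyset)=g_a(\emptyset).
\]
In the \emph{weighted model}, the agents have weights $w_v>0$, the largest being $w_{\max}$, and $g_a(S)=w(S)=\sum_{v\in S}w_v$.
Unit weights give the model of \citet{CGW}, whose preference lists become cost functions by interpolating ranks.

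The agents are \emph{congestion-averse} if all cost functions are nondecreasing.
Preferences are \emph{additively separable} if $c_{v,a}(x)=x+\beta_{v,a}$, and \emph{multiplicatively separable} if $c_{v,a}(x)=\alpha_{v,a}x$ with $\alpha_{v,a}>0$.
Neither form assumes that delays are linear, since an increasing delay function of post~$a$ can be absorbed into~$g_a$.

\begin{definition}[Competitive, CP1, and CP$^\pm$1 assignments]\label{def:CP1}
A price vector $p\in\R^A$ \emph{supports} $\Pi=(S_a)_{a\in A}$ if $c_{v,a}(p_a)\le c_{v,b}(p_b)$ for all $a,b\in A$ and $v\in S_a$.
We call $\Pi$ \emph{competitive} if it is supported by the prices $p_a=g_a(S_a)$.

For monotone measures, $\Pi$ is \emph{competitive up to one agent} (\emph{CP1}) if it is supported by prices with
\[
 g_a^-(S_a)\le p_a\le g_a(S_a)\qquad\text{for all }a\in A.
\]
For arbitrary measures, $\Pi$ is \emph{CP$^\pm$1} if it is supported by prices such that, for every post $a$, there is an agent $j$ for whom $p_a$ lies weakly between $g_a(S_a)$ and $g_a(S_a\triangle\{j\})$.
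\end{definition}

In the weighted model, \citet{BM} let agent $v$ evaluate a post at congestion at least $w_v$.
Their notion of competitiveness is recovered by making $c_{v,a}$ constant up to $w_v$.
For congestion-averse agents, CP1 has a consequence that does not mention prices.

\begin{observation}\label{obs:weak}
If the measures are monotone and the agents are congestion-averse, then every CP1 assignment satisfies
\begin{equation}\label{eq:weak}
 c_{v,a}\bigl(g_a^-(S_a)\bigr)\le c_{v,b}\bigl(g_b(S_b)\bigr)
 \qquad\text{for all }a,b\in A\text{ and }v\in S_a.
\end{equation}
\end{observation}

In words, each occupied post has one occupant whose removal ends all envy at that post.
We call an assignment that satisfies \eqref{eq:weak} \emph{weakly CP1}.
The following example shows that a whole agent of slack is needed.

\begin{example}\label{ex:tight}
Take two posts $a,b$ and two agents of unit weight, both with cost $x$ at $a$ and cost $x+1$ at $b$.
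Let $\theta<1$, and suppose that each price must lie between the congestion minus $\theta$ and the congestion.
If both agents are at $a$, then $p_a\ge2-\theta>1\ge p_b+1$, so they prefer $b$.
If somebody is at $b$, then $p_b+1\ge2-\theta>1\ge p_a$, so she prefers $a$.
Hence no assignment is supported.
On the other hand, one agent at each post is CP1, with $p_a=1$ and $p_b=0$.
\end{example}

\section{Existence of CP1 Assignments}\label{sec:exist}

In this section, we prove that CP1 assignments always exist.
Prices determine the post of every agent except those who are tied between several best posts, so the difficulty lies in breaking ties.
In Section~\ref{sub:round}, we identify a local property of posts that allows this.
In Section~\ref{sub:balance}, we show that the midpoint rule enforces the property, and in Section~\ref{sub:exist} we combine the two.
The lemmas allow for numerical error, so that we can reuse them in Section~\ref{sec:alg}.

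\subsection{Reduce to Finding Prices with Flexible Posts}\label{sub:round}

\begin{construction}[Tie graph]\label{cons:tie}
Given prices $p$, the \emph{margin} of agent $v$ at post $a$ is
\[
 \mu_{v,a}=\min_{b\ne a}c_{v,b}(p_b)-c_{v,a}(p_a).
\]
Given also a tolerance $x\ge0$, let
\[
 B_a=\{v\in V\mid\mu_{v,a}>x\},\qquad
 T_a=\{v\in V\mid\mu_{v,a}\ge-x\}.
\]
An agent is \emph{undecided} if she belongs to no set $B_a$.
The \emph{tie graph} is the bipartite graph on the posts and the undecided agents that joins $a$ to the agents of $T_a\setminus B_a$.
\hfill$\diamond$
\end{construction}

Comparing the smallest and the second smallest cost of an agent gives the following.

\begin{observation}\label{obs:tie}
An agent belongs to $T_a$ if and only if her cost at $a$ is within $x$ of her smallest cost.
An agent in $B_a$ belongs to no $T_b$ with $b\ne a$.
Every undecided agent has at least two neighbors in the tie graph.
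\end{observation}

Suppose that for each post $a$, some of the sets $S$ with $B_a\subseteq S\subseteq T_a$ have been declared \emph{valid}.
A \emph{prescription} for $a$ specifies, for some agents of $T_a\setminus B_a$, whether they are in or out.
It is \emph{satisfiable} if some valid set obeys it.

\begin{definition}[Flexible posts]\label{def:flex}
A post is \emph{flexible} if the following holds.
\begin{enumerate}
\item[(F1)] Every prescription on at most one agent is satisfiable.
\item[(F2)] Of the four prescriptions on any two given agents, at least three are satisfiable, or the two that put exactly one agent in are both satisfiable.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:round}
If every post is flexible and every component of the tie graph has at most one cycle, then there is an assignment $(S_a)_{a\in A}$ in which every $S_a$ is valid for $a$.
\end{lemma}

\begin{proof}
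Assign the agents of $B_a$ to $a$, and treat each component separately.
We first choose valid sets for the posts in a \emph{core} of the component.
If the component is a tree, then the core is a single post, which chooses any valid set.

Otherwise, the core is the cycle $a_1,v_1,a_2,v_2,\dots,a_k,v_k$, where $v_t$ is adjacent to $a_t$ and $a_{t+1}$, with indices modulo $k$.
We send each $v_t$ to $a_t$ or $a_{t+1}$.
This gives each post of the cycle a prescription on two agents, and we need all of them to be satisfiable.
If the second alternative of (F2) holds at every post of the cycle, then send each $v_t$ to $a_{t+1}$.
If not, then we may assume that three prescriptions on $\{v_k,v_1\}$ are satisfiable at $a_1$.
Thus we can place $v_1$ so that the prescription of $a_1$ is satisfiable wherever $v_k$ goes.
For $t=2,\dots,k$, use (F1) to find a valid set for $a_t$ that agrees with the placement of $v_{t-1}$.
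Send $v_t$ to $a_t$ if she is in this set, and to $a_{t+1}$ otherwise.
In both cases, each post of the cycle now chooses a valid set that obeys its prescription.

The rest of the component consists of trees hanging from the core, and we process its vertices by increasing distance from the core.
When we reach an agent, her parent post has already decided whether to take her.
If it has not taken her, we send her to one of her children, which exists by Observation~\ref{obs:tie}.
When we reach a post, the destination of its parent agent is known.
By (F1), the post can choose a valid set that agrees with it.
In the end, every agent belongs to exactly one chosen set.
\end{proof}

\subsection{Determining Prices with Flexible Posts}\label{sub:balance}

In this subsection, the measures are monotone.
For prices $p$, a post $a$, and a set $X\subseteq V$, define
\[
 \sigma_a(p,X)=\max_{S\subseteq X}\ \min\Bigl(\{g_a(S)-p_a\}\cup\{\mu_{v,a}\mid v\in S\}\Bigr).
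\]
For additively separable preferences, this is the largest amount by which $a$ can raise its price and still attract, from $X$, a congestion that is at least the price.
By monotonicity, for every real $y$,
\begin{align}
 \sigma_a(p,X)\ge y&\iff g_a\bigl(\{v\in X\mid\mu_{v,a}\ge y\}\bigr)\ge p_a+y,\label{eq:ge}\\
 \sigma_a(p,X)> y&\iff g_a\bigl(\{v\in X\mid\mu_{v,a}> y\}\bigr)> p_a+y.\label{eq:gt}
\end{align}

\begin{definition}[Imbalance]\label{def:Z}
The \emph{imbalance} of post $a$ at prices $p$ is
\[
 Z_a(p)=\sigma_a(p,V)+\min_{j\in V}\sigma_a(p,V-j).
\]
\end{definition}

The midpoint rule from the introduction is the equation $Z_a(p)=0$.
The next lemma is the key step.
It says that a balanced post either accepts every way of breaking its ties, or can absorb one agent forced in together with one agent forced out.

\begin{lemma}\label{lem:flex}
Let $x,\zeta\ge0$ and $y=x+\zeta$.
Suppose that $|Z_a(p)|\le\zeta$ and that no $|\mu_{v,a}|$ lies in $(x,y]$.
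Declare a set $S$ with $B_a\subseteq S\subseteq T_a$ valid if
\[
 g_a^-(S)-y\le p_a\le g_a(S)+y.
\]
Then $a$ is flexible.
Moreover, every prescription with at most one agent in and at most one agent out can be satisfied with $O(n)$ evaluations of $g_a$.
\end{lemma}

\begin{proof}
It suffices to prove the last statement, since it implies (F1) and (F2).
Let $L$ be $B_a$ together with the agent prescribed in, if there is one.
Let $H$ be $T_a$ without the agent prescribed out, if there is one.
Starting with $S=L$, add agents of $H\setminus L$ one by one until $g_a(S)\ge p_a-y$.
We show that this procedure stops at a valid set.

First, suppose that $\sigma_a(p,V)>x$ and that $\sigma_a(p,V-j)<-x$ for some $j$.
By \eqref{eq:gt} and \eqref{eq:ge}, we have $g_a(B_a)>p_a$ and $g_a(T_a-j)<p_a$.
Hence $B_a\not\subseteq T_a-j$, that is, $j\in B_a$.
The procedure stops at $S=L$, and $g_a^-(L)\le g_a(L-j)\le g_a(T_a-j)<p_a$.
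So $S$ is valid.

Otherwise, $\sigma_a(p,V)\le x$ or $\min_j\sigma_a(p,V-j)\ge-x$.
Since $|Z_a(p)|\le\zeta$, either inequality implies both
\[
 \sigma_a(p,V)\le y\qquad\text{and}\qquad
 \sigma_a(p,V-j)\ge-y\quad\text{for all }j\in V.
\]
By the assumption on the margins, $B_a=\{v\mid\mu_{v,a}>y\}$ and $T_a=\{v\mid\mu_{v,a}\ge-y\}$.
Thus \eqref{eq:gt} and \eqref{eq:ge} give
\[
 g_a(B_a)\le p_a+y\qquad\text{and}\qquad
 g_a(T_a-j)\ge p_a-y\quad\text{for all }j\in V.
\]
The second inequality shows that $g_a(H)\ge p_a-y$, so the procedure stops.
If it stops at $L$, then $g_a^-(L)\le g_a(B_a)\le p_a+y$.
If it stops later, then removing the last added agent shows that $g_a^-(S)<p_a-y$.
In both cases $S$ is valid.
\end{proof}

\subsection{The Existence Theorems}\label{sub:exist}

It remains to control the cycles of the tie graph.
We call an instance \emph{generic} if, for every price vector, every component of the tie graph with tolerance $0$ has at most one cycle.
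Let $Q$ denote the box $\prod_{a\in A}[\min_Sg_a(S),\max_Sg_a(S)]$.
The next lemma allows us to assume genericity.

\begin{lemma}\label{lem:generic}
Fix the measures.
If every generic instance with these measures has a CP1 assignment, then so does every instance with these measures.
The same holds for CP$^\pm$1.
\end{lemma}

\begin{proof}
Given continuous costs and $k\ge1$, choose polynomials $\hat c_{v,a}$ that are within $1/k$ of $c_{v,a}$ on the projection of $Q$ to coordinate $a$.
Consider the costs $\hat c_{v,a}+\beta_{v,a}$ with $\beta\in[0,1/k]^{V\times A}$.
If they are not generic, then for some $p$ the tie graph has a subgraph $H$ with more edges than vertices.
Writing $u_v$ for the smallest cost of $v$, we have
\[
 \beta_{v,a}=u_v-\hat c_{v,a}(p_a)\qquad\text{for every edge }\{v,a\}\text{ of }H.
\]
So the restriction of $\beta$ to the edges of $H$ lies in the image of a polynomial map from a space of smaller dimension.
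This image has measure zero, and there are finitely many graphs $H$.
Hence some $\beta$ gives a generic instance.

For each $k$, take an assignment and prices for this instance as in Definition~\ref{def:CP1}.
The prices lie in $Q$.
Along a subsequence, the assignment is constant and the prices converge.
For a fixed assignment, the admissible prices form a closed set, and the support inequalities pass to the limit.
\end{proof}

\begin{theorem}\label{thm:exist}
Every instance with monotone measures and continuous cost functions has a CP1 assignment.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:generic}, we may assume that the instance is generic.
The map $Z$ is continuous.
If $p_a=g_a(\emptyset)$, then the choice $S=\emptyset$ gives $\sigma_a(p,X)\ge0$ for every $X$, so $Z_a(p)\ge0$.
If $p_a=g_a(V)$, then $\sigma_a(p,X)\le0$ for every $X$, so $Z_a(p)\le0$.
By Brouwer's theorem, the map that sends $p\in Q$ to the projection of $p+Z(p)$ onto $Q$ has a fixed point $p$.
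The two sign conditions imply that $Z(p)=0$.

Lemma~\ref{lem:flex} with $x=\zeta=0$ shows that all posts are flexible.
Lemma~\ref{lem:round} then gives an assignment with $S_a\subseteq T_a$ and $g_a^-(S_a)\le p_a\le g_a(S_a)$ for all $a$.
By Observation~\ref{obs:tie}, it is supported by $p$.
\end{proof}

For weighted agents, we obtain approximate versions of efficiency and of Nash stability.
With unit weights, the second statement below is the theorem of \citet{Mil96}.

\begin{corollary}\label{cor:weighted}
Consider the weighted model with congestion-averse agents.
\begin{enumerate}
\item[(i)] There is a CP1 assignment.
If any nonempty set of agents leaves it for other posts, then one of these agents, say $v\in S_a$, ends up with cost at least $c_{v,a}\bigl(w(S_a)-\max_{j\in S_a}w_j\bigr)$.
\item[(ii)] There is an assignment with $c_{v,a}(w(S_a))\le c_{v,b}(w(S_b)+w_{\max})$ for all $a,b\in A$ and $v\in S_a$.
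\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{thm:exist}.
A post that receives no moving agent does not gain weight.
Hence some post $b$ that receives a moving agent $v\in S_a$ does not lose weight.
The new cost of $v$ is at least $c_{v,b}(w(S_b))$, which is large enough by \eqref{eq:weak}.
For (ii), apply Theorem~\ref{thm:exist} to the measures $g_a(S)=w(S)+w_{\max}$.
Then $g_a^-(S)\ge w(S)$, and \eqref{eq:weak} gives the claim.
\end{proof}

The rounding lemma also applies when nothing is assumed about the measures.

\begin{theorem}\label{thm:nonmonotone}
Every instance with arbitrary measures and continuous cost functions has a CP$^\pm$1 assignment.
\end{theorem}

\begin{proof}
We may again assume genericity.
Let $f=(f_v)_{v\in V}$ consist of one probability distribution on $A$ for each agent.
Let $G_a(f)$ be the expected value of $g_a$ on a random set that contains each $v$ independently with probability $f_{v,a}$.
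Map $(p,f)$, where $p\in Q$, to the set of all pairs $(G(f),f')$ in which each $f'_v$ uses only best posts of $v$ at $p$.
This correspondence has a closed graph and nonempty convex values, so by Kakutani's theorem it has a fixed point $(p,f)$.

Take tolerance $0$, and let $K$ be the cube of all sets $S$ with $B_a\subseteq S\subseteq T_a$.
The price $p_a$ is an average of values of $g_a$ on $K$.
Therefore $g_a-p_a$ does not have one and the same strict sign on all of $K$.
Declare $S\in K$ valid if $p_a$ lies weakly between $g_a(S)$ and $g_a(S\triangle\{j\})$ for some $j$.
If $S$ is not valid, then $g_a-p_a$ has the same strict sign on $S$ and all its neighbors.

The sets that obey a prescription form a subcube of $K$, which is connected.
So if the prescription is not satisfiable, then $g_a-p_a$ has one strict sign on this subcube and all its neighbors.
For a prescription on at most one agent, these sets cover $K$, a contradiction.
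For a prescription on two agents, they cover three of the four corresponding subcubes.
Two unsatisfiable prescriptions on the same two agents would thus cover all four subcubes with an overlap, again a contradiction.
Hence every post is flexible, and Lemma~\ref{lem:round} gives a CP$^\pm$1 assignment.
\end{proof}

\section{Algorithms for CP1 Assignments}\label{sec:alg}

In this section, the measures are monotone and are given by oracles that return $g_a(S)$ for a set~$S$.
We treat additively separable preferences in Section~\ref{sub:add}, multiplicatively separable ones in Section~\ref{sub:mult}, and general congestion-averse ones in Section~\ref{sub:averse}.
The first two subsections use the following result.

\begin{fact}[OpenAI; see \citealp{Fearnley}, Theorem~4.1]
Let $\Phi\colon[0,1]^d\to[0,1]^d$ satisfy $\|\Phi(p)-\Phi(q)\|_\infty\le\lambda\|p-q\|_\infty$ for all $p,q$, where $\lambda<1$.
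Given $\lambda$, $\varepsilon>0$, and an oracle for $\Phi$, a point $p$ with $\|\Phi(p)-p\|_\infty\le\varepsilon$ can be found with a number of queries and a running time polynomial in $d$, $\log(1/\varepsilon)$, and $\log(1/(1-\lambda))$.
\end{fact}

\subsection{Additively Separable Preferences}\label{sub:add}

Let $c_{v,a}(x)=x+\beta_{v,a}$, and suppose that all $\beta_{v,a}$ and all values $g_a(S)$ are integers of absolute value at most $M$, where $M\ge1$.
Our procedure is given in Algorithm~\ref{alg:main}.
It perturbs the costs, finds almost balanced prices, breaks the ties, and finally recomputes exact prices for the original costs.

\begin{algorithm}[t]
\caption{Computing a CP1 assignment for additively separable preferences}\label{alg:main}
\KwIn{Oracles for the measures $g_a$, the integers $\beta_{v,a}$, and the bound $M$.}
\KwOut{A CP1 assignment and its prices.}
$\delta\gets 1/(4(m+1))$; \quad $\zeta\gets\delta\,2^{-nm}/(2nm^2)$\;
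Number the pairs $(v,a)$ by $k(v,a)\in[nm]$ and set $\beta'_{v,a}\gets\beta_{v,a}+\delta\,2^{-k(v,a)}$\;
For the costs $x+\beta'_{v,a}$, find $p$ with $|Z_a(p)|\le\zeta$ for all $a$\label{line:fix}\;
Choose $x\in\{0,\zeta,\dots,nm\zeta\}$ such that no $|\mu_{v,a}|$ lies in $(x,x+\zeta]$\label{line:gap}\;
Build the tie graph with tolerance $x$ and obtain $\Pi$ from Lemmas~\ref{lem:round} and~\ref{lem:flex}\label{line:round}\;
\Return $\Pi$ and a solution $q$ of system \eqref{eq:diff} below\;
\end{algorithm}

The next lemma shows that the first step can be carried out efficiently.

\begin{lemma}\label{lem:fix}
Line~\ref{line:fix} takes time polynomial in $n$, $m$, and $\log M$, oracle calls included.
\end{lemma}

\begin{proof}
Let $t_{v,a}(p)=\min_{b\ne a}(p_b+\beta'_{v,b})-\beta'_{v,a}$, so that $\mu_{v,a}=t_{v,a}(p)-p_a$.
Then $\sigma_a(p,X)=P_a(p,X)-p_a$, where
\[
 P_a(p,X)=\max_{S\subseteq X}\ \min\Bigl(\{g_a(S)\}\cup\{t_{v,a}(p)\mid v\in S\}\Bigr).
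\]
Define the \emph{midpoint map} $F$ by
\[
 F_a(p)=\tfrac12\Bigl(P_a(p,V)+\min_{j\in V}P_a(p,V-j)\Bigr)=p_a+\tfrac12Z_a(p).
\]
Each $F_a$ is built from constants and shifted coordinates of $p$ by minima, maxima, and one average.
Hence $F$ is nonexpansive in the maximum norm.
Moreover, $g_a(\emptyset)\le F_a(p)\le g_a(V)$.

By monotonicity of $g_a$, the maximum in $P_a(p,X)$ is attained by the empty set or by a set $\{v\in X\mid t_{v,a}(p)\ge t_{u,a}(p)\}$ with $u\in X$.
So we can evaluate $F$ exactly at a rational point in polynomial time, with at most $m(n+1)^2$ oracle calls.

Let $\varepsilon=\zeta/4$.
The map $\Phi=(1-\varepsilon/M)F$ is a contraction of the box $[-M,M]^A$ into itself.
After rescaling the box, the Contraction Theorem gives a point $p$ with $\|\Phi(p)-p\|_\infty\le\varepsilon$ in time polynomial in $n$, $m$, and $\log M$.
Then $\|F(p)-p\|_\infty\le2\varepsilon$, and thus $|Z_a(p)|\le\zeta$ for all $a$.
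\end{proof}

The tolerance in line~\ref{line:gap} exists because there are $nm$ margins and $nm+1$ disjoint intervals.
The next lemma shows that the perturbation removes all cycles.

\begin{lemma}\label{lem:forest}
The tie graph in line~\ref{line:round} is a forest.
\end{lemma}

\begin{proof}
Suppose that $a_1,v_1,\dots,a_r,v_r$ is a cycle.
By Observation~\ref{obs:tie}, the costs of $v_t$ at $a_t$ and at $a_{t+1}$ differ by at most $x$.
When we sum these differences, the prices cancel, and we get
\[
 \Bigl|\sum_{t=1}^r\bigl(\beta'_{v_t,a_t}-\beta'_{v_t,a_{t+1}}\bigr)\Bigr|
 \le mx\le\tfrac12\,\delta\,2^{-nm}.
\]
The sum is an integer plus $\delta$ times a signed sum of distinct powers $2^{-k}$ with $k\in[nm]$.
This signed sum has absolute value at least $2^{-nm}$ and less than $1$.
Since $\delta\le1/2$, the left-hand side is at least $\delta\,2^{-nm}$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:additive}
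Let the measures be monotone and the preferences additively separable, with all $g_a(S)$ and $\beta_{v,a}$ integers of absolute value at most $M$.
Then Algorithm~\ref{alg:main} computes a CP1 assignment and its prices in time polynomial in $n$, $m$, and $\log M$, oracle calls included.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:flex}, all posts are flexible, with $y=x+\zeta\le(nm+1)\zeta\le\delta$.
By Lemma~\ref{lem:forest}, the procedure of Lemma~\ref{lem:round} applies, and it uses only prescriptions on at most one agent.
It therefore finds an assignment $\Pi=(S_a)_{a\in A}$ with valid sets in polynomial time.

This assignment is CP1 for the original costs if and only if the following system, with an auxiliary variable $q_0=0$, has a solution:
\begin{equation}\label{eq:diff}
\begin{aligned}
 q_a-q_b&\le\beta_{v,b}-\beta_{v,a}&&(a\ne b\in A,\ v\in S_a),\\
 q_a-q_0\le g_a(S_a),\quad q_0-q_a&\le-g_a^-(S_a)&&(a\in A).
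\end{aligned}
\end{equation}
The vector $p$ violates each inequality in the first line by at most $x+\delta$, and each one in the second line by at most $y$.
Both amounts are at most $2\delta$.

View \eqref{eq:diff} as a weighted digraph on $A\cup\{0\}$ in the usual way.
A simple cycle has at most $m+1$ arcs, so its weight is at least $-2\delta(m+1)=-1/2$.
As this weight is an integer, it is nonnegative.
Hence \eqref{eq:diff} is solvable, and a shortest-path computation finds a solution.
Together with Lemma~\ref{lem:fix}, this proves the theorem.
\end{proof}

\subsection{Multiplicatively Separable Preferences}\label{sub:mult}

We reduce to the additive case by taking logarithms with enough precision.

\begin{theorem}\label{thm:mult}
Let the measures be monotone and the preferences multiplicatively separable, with all $g_a(S)$ and $\alpha_{v,a}$ in $[M]$.
Then a CP1 assignment and rational prices for it can be computed in time polynomial in $n$, $m$, and $\log M$, oracle calls included.
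\end{theorem}

\begin{proof}
Let $D=8(m+1)M^{m+1}$.
For $k\in[M]$, let $\ell(k)$ be an integer with $|\ell(k)-D\ln k|\le1$, computed by a fixed polynomial-time procedure.
Consecutive values of $D\ln k$ differ by at least $D/M>2$, so $\ell$ is increasing.
Apply Theorem~\ref{thm:additive} to the measures $\ell\circ g_a$ and the constants $\beta_{v,a}=\ell(\alpha_{v,a})$, and let $\Pi$ and $q$ be the result.

Consider system \eqref{eq:diff} for $\Pi$, with $\ln\alpha_{v,a}$ in place of $\beta_{v,a}$ and $\ln g_a$ in place of $g_a$.
Its solutions are the logarithms of the prices that we seek.
The vector $q/D$ violates each inequality by at most $2/D$.
So every simple cycle has weight at least $-1/(4M^{m+1})$.
This weight is the logarithm of a ratio of two integers in $[M^{m+1}]$, so if it were negative, it would be at most $-1/M^{m+1}$.
Thus there is no negative cycle.
A shortest-path computation that multiplies the ratios, instead of adding their logarithms, gives rational prices.
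\end{proof}

We now apply this to the division of indivisible goods.
Each person $a$ has a nonnegative integer value $u_{a,j}$ for each good $j$, written in binary, and $u_a(S)=\sum_{j\in S}u_{a,j}$.
An allocation $(S_a)$ is \emph{EF1} if every nonempty $S_a$ contains a good $j$ with $u_b(S_a-j)\le u_b(S_b)$, for any given person $b$.

\begin{corollary}\label{cor:EF1}
For additive nonnegative valuations, an allocation that is EF1 and Pareto optimal, even among fractional allocations, can be computed in polynomial time.
\end{corollary}

\begin{proof}
We may assume that there are at least two people.
Goods that nobody values can be given to anybody, so we set them aside.
Let the people be the posts and the remaining goods the agents.
Put $g_a(S)=\max(2u_a(S),1)$, let $G$ be the largest value of these measures, and let $\Lambda$ be the product of all nonzero $u_{a,j}$.
Set $\alpha_{j,a}=\Lambda/u_{a,j}$ if $u_{a,j}>0$, and $\alpha_{j,a}=\Lambda(G+1)$ otherwise.
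Apply Theorem~\ref{thm:mult}.

All prices lie in $[1,G]$, so each good goes to a person who values it.
Consequently, $u_{a,j}/p_a\ge u_{b,j}/p_b$ for all $j\in S_a$ and all $b$.
The allocation thus maximizes $\sum_au_a(S_a)/p_a$ among fractional allocations, and it is Pareto optimal among them.
If $S_a\ne\emptyset$, then some $j\in S_a$ satisfies $2u_a(S_a-j)\le p_a$.
For every person $b$, we get
\[
 u_b(S_a-j)\le\frac{p_b}{p_a}\,u_a(S_a-j)\le\frac{p_b}{2}\le\max\bigl(u_b(S_b),\tfrac12\bigr).
\]
Since the values are integers, $u_b(S_a-j)\le u_b(S_b)$.
\end{proof}

\subsection{Arbitrary Congestion-Averse Preferences}\label{sub:averse}

Without separability, the midpoint rule need not be nonexpansive.
For congestion-averse agents, we can still reach \eqref{eq:weak} by lowering prices in small steps.
The agents only have to answer comparisons.

\begin{theorem}\label{thm:averse}
Let the agents be congestion-averse.
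\begin{enumerate}
\item[(i)] If the measures are monotone and take their values in a given finite set $\Gamma$, then a weakly CP1 assignment can be computed in time polynomial in $n$, $m$, and $|\Gamma|$.
\item[(ii)] In the weighted model, for every $\varepsilon>0$, we can compute an assignment with
\[
 c_{v,a}\bigl(g_a^-(S_a)-\varepsilon w_{\max}\bigr)\le c_{v,b}\bigl(g_b(S_b)\bigr)
 \qquad(a,b\in A,\ v\in S_a)
\]
in time polynomial in the input size and $1/\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), start with any assignment and with $p_a=\max\Gamma$ for all $a$.
The \emph{current cost} of an agent $v\in S_a$ is $c_{v,a}(p_a)$.
Repeat the first of the following two steps that applies, until neither does.
\begin{enumerate}
\item If $g_b(S_b)\le p_b$ for some post $b$, and $c_{v,b}(p_b)$ is below the current cost of some agent $v$, then move $v$ to $b$.
\item If $g_b(S_b)<p_b$ for some post $b$, then lower $p_b$ to the next smaller element of $\Gamma$.
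\end{enumerate}
Current costs never increase, and each move decreases the current cost of the moving agent.
So there are at most $nm|\Gamma|$ moves and $m|\Gamma|$ price changes.

Two invariants hold.
First, $g_a^-(S_a)\le p_a$ for all $a$.
Indeed, a post gains an agent only when its congestion is at most its price.
Losing an agent does not increase $g_a^-$, by monotonicity, and a price is never lowered below the congestion.
Second, if $p_b<\max\Gamma$ and $p_b^+$ is the next larger element of $\Gamma$, then every agent $v$ has current cost at most $c_{v,b}(p_b^+)$.
This was true when $p_b$ was last lowered, because step~1 did not apply, and current costs do not increase.

At the end, $g_b(S_b)\ge p_b$ for all $b$.
If equality holds, then the current cost of every agent $v$ is at most $c_{v,b}(g_b(S_b))$, because step~1 does not apply.
Otherwise $g_b(S_b)\ge p_b^+$, and the second invariant gives the same conclusion.
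With the first invariant, we obtain \eqref{eq:weak}.

For (ii), round the measures down to multiples of $\varepsilon w_{\max}$.
They remain monotone and take their values in a set of size at most $n/\varepsilon+1$, so we can apply (i).
\end{proof}

\section{Hardness for CP1 Assignments}\label{sec:hard}

In this section, we show that the assumptions and the subroutine of Section~\ref{sec:alg} have a reason.
We reduce from two problems.

In a \emph{mean-payoff game}, players Max and Min move a token forever along the arcs of a digraph with integer arc weights.
Each vertex belongs to one player and has an outgoing arc.
The task is to find the vertices from which Max can keep the long-run average weight nonnegative.

In \textsc{Pure-Circuit}, each node is the output of exactly one gate, and the nodes of a gate are distinct.
The task is to give each node a value in $\{0,1,\bot\}$ so that all gates are satisfied.
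A NOR gate must output $1$ if both inputs are $0$, and $0$ if some input is $1$.
A PURIFY gate has one input and two outputs.
At least one output must be in $\{0,1\}$, and if the input is in $\{0,1\}$, then both outputs must equal it.
This problem is PPAD-complete \citep{DFHM}.

Both reductions use the following construction.

\begin{construction}[Instance for a system of equations]\label{cons:hard}
We are given integers $L<H$ and a set $A$ of variables.
Each $a\in A$ has an operator $\opt_a\in\{\min,\max\}$ and a nonempty list of \emph{terms} $sp_b+\ell$, where $b\ne a$ and $s,\ell$ are integers.
Let $y_a(p)$ be the result of applying $\opt_a$ to these terms.

The posts are the variables.
For each term $sp_b+\ell$ of $a$, create two agents, with cost $x$ at $a$, cost $sx+\ell$ at $b$, and cost $x+H-L+1$ at every other post.
If $\opt_a=\max$, let $g_a(S)=H$ when $S$ contains an agent of some term of $a$.
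If $\opt_a=\min$, let $g_a(S)=H$ when $S$ contains an agent of every term of $a$.
In all other cases, let $g_a(S)=L$.
\hfill$\diamond$
\end{construction}

\begin{lemma}\label{lem:gadget}
The prices of every CP1 assignment for this instance satisfy
\[
 p_a=\min\bigl(H,\max(L,y_a(p))\bigr)\qquad\text{for all }a\in A.
\]
\end{lemma}

\begin{proof}
All prices lie in $[L,H]$, so the two agents of a term $sp_b+\ell$ of $a$ can only be at $a$ or $b$.
Both are at $a$ if $p_a<sp_b+\ell$, and neither is if $p_a>sp_b+\ell$.
If $p_a<y_a(p)$, then $S_a$ contains both agents of some term (for $\max$) or of every term (for $\min$).
Hence $g_a^-(S_a)=H$ and $p_a=H$.
If $p_a>y_a(p)$, then $g_a(S_a)=L$ and $p_a=L$.
These two implications give the equation.
\end{proof}

\begin{theorem}\label{thm:hard}
Consider the problem of finding a CP1 assignment for monotone measures that take two values and can be evaluated in polynomial time.
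\begin{enumerate}
\item[(i)] Mean-payoff games reduce in polynomial time to the case of additively separable preferences.
\item[(ii)] The problem is PPAD-hard for affine costs with slopes in $\{-1,1,2\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
As the costs are affine, prices for a given CP1 assignment can be found by linear programming.

For (i), subdivide all loops of the game, and let $m$ be the number of vertices.
Replace every weight $\ell$ by $(m+1)\ell+1$.
Now every simple cycle has nonzero weight, and this weight is positive if and only if the old one was nonnegative.
Let $C$ bound the absolute values of the new weights, and put $H=-L=(m+1)(C+1)$.
Give each vertex $a$ the operator of its owner, and a term $p_b+\ell$ for each arc $(a,b)$ of weight $\ell$.
The preferences in Construction~\ref{cons:hard} are then additively separable.

Let $p$ be the prices of a CP1 assignment.
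Some open interval $(\tau,\tau+C+1)\subseteq[L,H]$ contains no price.
Let $W=\{a\mid p_a>\tau\}$.
For $a\in W$ we have $p_a>L$, so $y_a(p)\ge p_a$ by Lemma~\ref{lem:gadget}.
Hence Max can ensure that every arc $(a,b)$ taken from a vertex of $W$ satisfies $p_b+\ell\ge p_a$.
Such an arc stays in $W$, because $p_b\ge p_a-C>\tau$.
Every simple cycle of such arcs has nonnegative, and thus positive, weight.
Symmetrically, Min can keep the token outside $W$ and allow only negative simple cycles.
So $W$ is the winning set of Max.

For (ii), let $L=0$ and $H=1$, with one variable for each node.
For a NOR gate with inputs $b,b'$ and output $a$, let $y_a(p)=\min(1-p_b,1-p_{b'})$.
For a PURIFY gate with input $b$ and outputs $a,a'$, let $y_a(p)=2p_b$ and $y_{a'}(p)=2p_b-1$.
Give a node its price as value if the price is $0$ or $1$, and $\bot$ otherwise.
By Lemma~\ref{lem:gadget}, all NOR gates are satisfied, and every PURIFY gate copies an input in $\{0,1\}$.
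Finally, $p_a=1$ if $p_b\ge1/2$, and $p_{a'}=0$ if $p_b\le1/2$, so one output of each PURIFY gate is in $\{0,1\}$.
\end{proof}

\end{document}
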